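\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\alg}{\textsc{CapRec}}
\allowdisplaybreaks

\begin{document}
\title{On No-Regret Recommendation from Private and Imperfect Peers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gilbert, Liu and Yu studied online recommendation with differential privacy for each voter's entire history, assuming that the client has peers who are almost never wrong. We drop this assumption and ask when a private system can do as well as the client's $P$ closest voters. With $m$ objects in each of $T$ rounds, there is a threshold at $P^*=\sqrt{mT\ln(1/\delta)}/\epsilon$, tight up to a constant factor for a wide range of $\delta$. Below it, every $(\epsilon,\delta)$-private algorithm has linear regret. Above it, an efficient algorithm has essentially the non-private regret against the $P$th closest voter. Against the \emph{average} of the $P$ closest voters there is instead a gradual trade-off, which we determine: privacy adds $\Theta(T(P^*/P)^2)$ to the minimax regret. For pure privacy we locate the threshold at $T/\epsilon$, up to a logarithmic factor.
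\end{abstract}

\section{Introduction}
We study a recommendation system that advises a client by consulting the private votes of other users. Think of a service that suggests one of today's new songs to a listener. Among its many users there are some whose taste resembles hers. Even these \emph{peers} are imperfect: she may dislike one in ten of the songs they vote for. A good service should then also disappoint her about one time in ten, and it should not reveal to her how any one user has voted.

Gilbert, Liu and Yu~\cite{GLY} formalized such systems. They showed that when the peers err in a vanishing fraction of the rounds, there is almost no trade-off between quality and privacy: every useful algorithm leaks a certain amount, and little more is needed for nearly the best quality. Their loss bound is a logarithmic multiple of the peers' loss, so it gives our listener no guarantee. We therefore ask:
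\begin{quote}
\emph{How many imperfect peers does a private system need in order to be as good as they are, and is the trade-off still absent?}
\end{quote}

The difficulty is that matching the peers requires following minorities of voters in proportion to their size, and minorities are the hardest to protect. The algorithm of~\cite{GLY} gets its privacy by ignoring them. Moreover, learning from the client's feedback normally involves dividing by the probability of the recommended object, and that probability is itself private.

We find the required number of peers up to a constant factor, including its dependence on the number of objects. The answer to the second part of the question depends on the benchmark. Against the worst of the peers, the regret falls from linear to essentially non-private within a constant factor in $\epsilon$. Against the average peer, it falls as $1/\epsilon^2$. Section~\ref{sec:results} gives the statements.

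\section{Model and Problem Statement}
\subsection{Recommendation System Model}
We use the model of~\cite{GLY}. There is one client and a set $\mathcal U$ of voters. In each round $t=1,\dots,T$ there are $m\ge2$ new objects. Voter $i$ votes for one of them, $v_{i,t}$. The algorithm sees the votes, recommends an object $b_t$, and learns $\ell_t(b_t)$. Here $\ell_t(j)$ is $1$ if the client dislikes object $j$ and $0$ otherwise. The algorithm's \emph{loss} is $L=\sum_t\ell_t(b_t)$, and the \emph{distance} of voter $i$ from the client is $d_i=\sum_t\ell_t(v_{i,t})$.

Unlike~\cite{GLY}, we do not treat $m$ as a constant, and we do not restrict how many objects the client likes. In the hard instances that we construct, she likes at least one in every round, as~\cite{GLY} requires.

\subsection{Differential Privacy and the Adversary}
An \emph{oblivious} adversary fixes all votes and preferences beforehand. An \emph{adaptive} adversary fixes $\mathcal U$, and chooses the votes and preferences of each round after seeing the earlier outputs.

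\begin{definition}\label{def:dp}
Fix an adversary and a voter $i^*\in\mathcal U$. Consider two executions, one in which the algorithm is given all voters and one in which $i^*$ is withheld from it. The algorithm is $(\epsilon,\delta)$-private if, for every such choice and every event $B$ about its outputs, $\Pr[B]\le e^\epsilon\Pr'[B]+\delta$, where $\Pr$ and $\Pr'$ refer to the two executions in either order.
\end{definition}

We require this on all inputs. The privacy analysis in~\cite{GLY} instead uses the promise that the client has enough close peers.

\subsection{Notations and Regret Goal}
The algorithm is given integers $P\le n$, and its quality is measured on inputs with $P\le|\mathcal U|\le n$. The client's \emph{peers} are the $P$ voters of smallest distance. Let $R$ be the largest distance of a peer; this is the smallest radius at which the client has $P$ peers in the sense of~\cite{GLY}. Let $\bar R\le R$ be the mean distance of the peers. We call $\E[L-R]$ the \emph{radius regret} and $\E[L-\bar R]$ the \emph{mean regret}.

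Throughout, $0<\epsilon\le1$ and $T\ge10$, and asymptotic notation hides only absolute constants. For $\delta>0$ we put
\[
k=\ln\frac1\delta,\qquad P^*=\frac{\sqrt{mTk}}{\epsilon}.
\]

\section{Related Work}
\paragraph{Private voters.} The closest work is~\cite{GLY}. Suppose that $m$ is constant and that the client likes several objects in at most $D$ rounds. Their algorithm has loss $O((R+1)\log\frac nP)$ with $\epsilon=O(\frac1P(D+R+1)\log\frac T{R+1})$, and they show that loss $T^{1-\Omega(1)}$ forces $\epsilon=\Omega(\frac1P(D+R+\log T))$. Sharma et al.~\cite{Sharma} protect whole experts in offline reinforcement learning, with an empirical evaluation of utility. We know of no earlier regret bounds with privacy for the voters.

\paragraph{Online learning.} Without privacy, the model is that of bandits with expert advice~\cite{ACFS}, whose minimax regret is known~\cite{Kale,CIM}. Radius regret is the quantile regret of~\cite{CFH}. Work on private experts and bandits, such as~\cite{AFKT,ART}, protects the losses of one round rather than the advice of one expert. Our algorithm builds on EXP4~\cite{ACFS}, implicit exploration~\cite{Neu}, and a continuous form of geometric resampling~\cite{NB}. The last was designed for probabilities that are hard to compute; we use it for probabilities that must stay secret. Our potential function is that of MadaBoost~\cite{DW}, and capped weights have been used for privacy in~\cite{HRU,BCS}.

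\paragraph{Private aggregation.} Private prediction by voting~\cite{PATE,DF}, private sampling~\cite{RSSS} and Hot PATE~\cite{Hot} also output an item supported by private contributors, but they do not learn from feedback whom to trust. Individual privacy budgets appear in~\cite{KMS,FZ,CL}, and~\cite{Hot} charges only the contributors to the released item. Our credits follow this idea. Since the true privacy cost of a round is itself private here, we charge a random proxy for it.

\paragraph{Fingerprinting.} Our lower bound uses the fingerprinting method~\cite{Tardos,BUV,BSU}, with the replication idea of~\cite{SU} for the factor $\sqrt k/\epsilon$. That large alphabets shorten fingerprinting codes is known~\cite{BS}. To obtain the inverse-square law we add a safe default object, so that the algorithm is traced only in the rounds in which it leaves the default.

\section{Our Results and Contributions}\label{sec:results}
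\paragraph{Main results.} We begin with the lower bound. Let $c=10^{-3}$.

\begin{theorem}\label{thm:lower}
Suppose that $2\ln(T/\epsilon)\le k\le c^2T/m$. For every $(\epsilon,\delta)$-private algorithm, an oblivious adversary with exactly $P$ voters can force
\begin{itemize}
\item[(a)] radius regret at least $T/100$, if $P\le cP^*$;
\item[(b)] mean regret $\Omega(T\min\{1,(P^*/P)^2\})$, if $P\le cT/\epsilon$.
\end{itemize}
\end{theorem}

One algorithm, taking $O(n+m)$ operations per round, meets both bounds.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that if $1\le k\le T/m$ and $P\ge CP^*$, then \alg{} is $(\epsilon,\delta)$-private and, even for an adaptive adversary,
\begin{align*}
\E[L-R]&=O\Big(\sqrt{mT\log\tfrac{2n}P}+\frac{mTk}{\epsilon P}\Big),\\
\E[L-\bar R]&=O\Big(\sqrt{mT\log\tfrac{2n}P}+mk+T\Big(\frac{P^*}P\Big)^2\Big).
\end{align*}
\end{theorem}

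Together with the non-private lower bound, this gives a minimax rate.

\begin{corollary}\label{cor:minimax}
Suppose that $2\ln(T/\epsilon)\le k\le\min\{c^2T/m,\sqrt{T/m}\}$, $n\ge m^2P$ and $T\ge m\ln(n/P)$. Then the minimax mean regret of $(\epsilon,\delta)$-private algorithms against an adaptive adversary is
\[
\Theta\Big(\sqrt{mT\log\tfrac nP}+\min\Big\{T,\ \frac{mT^2\log(1/\delta)}{\epsilon^2P^2}\Big\}\Big).
\]
\end{corollary}

Our last result concerns pure privacy.

\begin{theorem}\label{thm:pure}
An $(\epsilon,0)$-private algorithm with radius regret at most $T/8$ requires $P=\Omega(T\log m/\epsilon)$. Conversely, for an absolute constant $C$ and all $P\ge CT\ln T/\epsilon$, there is an $(\epsilon,0)$-private algorithm with mean regret $O(\sqrt{mT\log(2n/P)})$, even for an adaptive adversary.
\end{theorem}

\paragraph{Discussion of our results.} The term $mTk/(\epsilon P)$ in Theorem~\ref{thm:upper} is at most $\sqrt{mTk}$. So as $P$ goes from $cP^*$ to $CP^*$, the radius regret drops from $\Omega(T)$ to $O(\sqrt{mT\log(n/(P\delta))})$. For $\delta\ge(P/n)^{O(1)}$ and $n\ge m^2P$ this is the non-private optimum. The absence of a trade-off found in~\cite{GLY} thus persists for arbitrary peers, with a window of constant width.

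For comparison, adding Gaussian noise to the weighted vote counts perturbs each round's probabilities by about $\sqrt{Tk}/(\epsilon P)$. Already for $m=2$, its direct analysis adds $T\cdot P^*/P$ to the regret, and so asks for about $\sqrt T$ times more peers to reach the non-private rate.

The two benchmarks differ for the following reason. Our algorithm stops listening to about $(P^*)^2/P$ voters who have been followed too conspicuously. Losing even half of the peers does not hurt against $R$. Against $\bar R$, each lost peer can cost $T/P$, and Theorem~\ref{thm:lower}(b) shows that no algorithm avoids the resulting total.

Two gaps remain. We do not know whether the term $mTk/(\epsilon P)$ is needed for very small $\delta$, and the two thresholds in Theorem~\ref{thm:pure} differ by a factor $\log T/\log m$. Also, our bounds do not improve when $D+R$ is small, and there the algorithm of~\cite{GLY} is preferable.

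\section{Preliminaries}
We write $\Exp(q)$ for the exponential distribution with mean $1/q$, and $s_+=\max\{s,0\}$. We use two standard facts. First, let $\mathcal E$ be the logarithm of the ratio of the output densities under $\Pr$ and $\Pr'$. If $\Pr[\mathcal E>\epsilon]\le\delta$ always holds, then the algorithm is $(\epsilon,\delta)$-private. Second, if two fixed inputs differ by $g$ voters, then iterating Definition~\ref{def:dp} gives
\begin{equation}\label{eq:group}
\Pr[B]\le e^{g\epsilon}\big(\Pr{}'[B]+\delta/\epsilon\big).
\end{equation}

Let $\phi(u)=e^u$ for $u\le0$ and $\phi(u)=1+u$ for $u\ge0$. Then $\phi>0$, $\phi(u)\ge1+u$, and $\phi'(u)=\min\{1,e^u\}$.

\begin{lemma}\label{lem:phi}
$\phi(u+s)\le\phi(u)+\phi'(u)(s+s^2)$ for all $u$ and all $s\le1$.
\end{lemma}
\begin{proof}
We have $\phi'(u+z)\le\phi'(u)e^z$ for $z\ge0$, and the reverse inequality for $z\le0$. Integration gives $\phi(u+s)-\phi(u)\le\phi'(u)(e^s-1)$. Finally, $e^s\le1+s+s^2$ for $s\le1$.
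\end{proof}

The next identity is the usual core of fingerprinting arguments (see~\cite{BSU}).

\begin{lemma}\label{lem:fp}
Let $y$ be uniform on $[0,1]$ and, given $y$, let $\sigma_1,\dots,\sigma_s$ be independent bits with mean $y$. For every function $\psi$ of the bits, $\E[\psi\sum_i(\sigma_i-y)]=\E[\psi\,(2y-1)]$.
\end{lemma}
\begin{proof}
The polynomial $G(y)=\E[\psi\mid y]$ satisfies $y(1-y)G'(y)=\E[\psi\sum_i(\sigma_i-y)\mid y]$. Integrate by parts over $[0,1]$.
\end{proof}

\section{A Lower Bound on the Regret without Privacy}
Chase, Ito and Mehalel~\cite{CIM} prove the following. Suppose that there are $N\ge2m$ experts who each name one of $m$ arms per round, that losses lie in $\{0,1\}$, and that $T\ge m\ln(N/m)$. Then an adaptive adversary can force any algorithm to have expected regret $\Omega(\sqrt{mT\log(N/m)})$ against the best expert.

Take $N=\lfloor n/P\rfloor$ and replace each expert by $P$ identical voters. Then $R=\bar R$ is the loss of the best expert. Hence, if $n\ge m^2P$ and $T\ge m\ln(n/P)$, both regrets are $\Omega(\sqrt{mT\log(n/P)})$ in the worst case.

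\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Note that $mk\le\sqrt{mT}$. The upper bound is Theorem~\ref{thm:upper} when $P\ge CP^*$, and the trivial bound $T$ otherwise. The first term of the lower bound was just shown. The second is Theorem~\ref{thm:lower}(b) when $P\le cT/\epsilon$. For larger $P$ it is at most $mk/c^2$, and the first term absorbs it.
\end{proof}

\section{The Setting where $\delta>0$}
\subsection{Lower Bound}
We prove Theorem~\ref{thm:lower}. In our instance there is a default object, and the others are worse on average. Some voters have information about when another object is better. To gain from them, the algorithm must leave the default and correlate with their votes when it does. Privacy limits this correlation.

Put $h=m-1$ and number the objects $0,\dots,h$. Let $g=\lfloor k/(2\epsilon)\rfloor$. Since $k\ge2$, we have $g\ge k/(4\epsilon)$. Among the $P$ voters there are $N$ disjoint nonempty \emph{groups}, each of size at most $g$. Voters outside the groups always vote for $0$. The rounds are generated independently as follows.
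\begin{itemize}
\item Draw $y_{t,1},\dots,y_{t,h}$ and $V_t$ independently and uniformly from $[0,1]$.
\item Each group $i$ independently draws $J_{i,t}$ uniformly from $\{1,\dots,h\}$, and then a bit $\sigma_{i,t}$ with mean $y_{t,J_{i,t}}$. Its members vote for $J_{i,t}$ if $\sigma_{i,t}=1$, and for $0$ otherwise.
\item Set $\ell_t(0)=\1[V_t\le\frac15]$, and $\ell_t(j)=\1[V_t>\frac12(1+y_{t,j})]$ for $j\ge1$.
\end{itemize}
Some object is always liked. Averaged over $V_t$, object $j\ge1$ has loss $\frac15-\frac12(y_{t,j}-\frac35)$. A group member therefore has expected loss $\frac15-\frac12\E[y(y-\frac35)]=\frac15-\frac1{60}$ per round.

\begin{lemma}\label{lem:gain}
Under the hypothesis of Theorem~\ref{thm:lower}, $\E[L]\ge T/5-Nk(1+N/m)$.
\end{lemma}
\begin{proof}
Let $M$ be the number of rounds with $b_t\ne0$, and define
\[
\Gamma=\sum_t\sum_{j\ge1}\E\big[\1[b_t=j](2y_{t,j}-1)\big],\qquad
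S_i=\sum_t\1[b_t=J_{i,t}]\,(\sigma_{i,t}-y_{t,J_{i,t}}).
\]
Since $V_t$ is independent of $b_t$ and the $y_{t,j}$,
\begin{equation}\label{eq:loss}
\E[L]=\frac T5-\frac14\Big(\Gamma-\frac{\E M}5\Big).
\end{equation}
Fix $t$ and $j\ge1$. Condition on all the randomness, including the algorithm's, except for $y_{t,j}$ and the bits $\sigma_{i,t}$ with $J_{i,t}=j$. Then $\1[b_t=j]$ is a function of those bits. Applying Lemma~\ref{lem:fp} and summing over $t$ and $j$ gives $\Gamma=\sum_i\E S_i$.

Let $\lambda=\min\{1,h/(2N)\}$, and let $B_i$ be the event $S_i>\lambda M/(4h)+k/\lambda$. Suppose first that group $i$ is withheld from the algorithm, and condition on everything except that group's draws. A round with $b_t=0$ adds nothing to $S_i$. Each other round independently adds, with probability $1/h$, a centered variable in $[-1,1]$ with variance at most $\frac14$. The conditional expectation of $e^{\lambda S_i}$ is thus at most $(1+\lambda^2/(4h))^M$. Markov's inequality gives $\Pr'[B_i]\le e^{-k}=\delta$.

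For each fixed outcome of the draws that define the instance, $B_i$ is a set of recommendation sequences. Apply~\eqref{eq:group} and average over the draws. In the true execution this gives
\[
\Pr[B_i]\le e^{k/2}(\delta+\delta/\epsilon)\le2\sqrt\delta/\epsilon\le2/T.
\]
As $S_i\le T$, we obtain $\E S_i\le\lambda\E M/(4h)+k/\lambda+2$. Summing over $i$, and using $1/\lambda\le1+4N/m$ and $k\ge2$, yields
\[
\Gamma\le\E M/8+4Nk(1+N/m).
\]
Substitute this into~\eqref{eq:loss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to bound the regret averaged over the random instance. Our hypothesis gives $c\sqrt{mT/k}\ge m$ and $\sqrt{mTk}\le cT$.

(a) Divide all $P$ voters into $N=\lceil P/g\rceil\le5c\sqrt{mT/k}$ groups. Lemma~\ref{lem:gain} gives $\E L\ge T/5-30c^2T$. The distance of each group is a sum of $T$ independent bits, so Hoeffding's maximal inequality gives
\[
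\E R\le T/5-T/60+\sqrt{T\ln N/2}.
\]
Since $\ln N\le\ln T\le k/2$, the last term is at most $cT$. The radius regret is therefore at least $(\frac1{60}-30c^2-c)T\ge T/100$.

(b) By (a), we may assume that $P>cP^*$, and hence that $P\ge k/\epsilon$. Let $u=T/(\epsilon P)\ge1/c$, and use $N=\lceil c^2mu\rceil$ groups of size exactly $g$. There are enough voters, because
\[
Ng\le\frac{(cP^*)^2}{2P}+\frac k{2\epsilon}\le P.
\]
Now $\E\bar R=T/5-NgT/(60P)$. By Lemma~\ref{lem:gain}, the mean regret is at least
\[
Nk\Big(\frac u{240}-1-\frac Nm\Big)\ge Nk\Big(\frac u{240}-\frac32-c^2u\Big)\ge\frac{c^2mku^2}{400}=\frac{c^2}{400}\,T\Big(\frac{P^*}P\Big)^2.\qedhere
\]
\end{proof}

\subsection{Algorithm}
Set
\[
\kappa=\lfloor P/2\rfloor,\qquad\Lambda=\ln\frac{en}\kappa,\qquad\eta=\sqrt{\frac\Lambda{mT}},\qquad\tau=\frac{ak}\epsilon,
\]
where the absolute constant $a$ is fixed in Lemma~\ref{lem:round}. The constant $C$ is then chosen large enough; in particular, $m\tau\le\kappa$. If $\eta>1/(54m)$, then $T\le54\sqrt{mT\Lambda}$, and we simply recommend at random. So assume that $\eta\le1/(54m)$.

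\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
\textbf{Algorithm \alg.} Initially $\theta=\ln(\kappa/n)$, and each voter $i$ has $\hat d_i=0$ and credit $k$. A voter whose credit is at most $0$ is \emph{retired}. In each round:
\begin{enumerate}
\item Let $w_i=\min\{1,e^{\theta-\eta\hat d_i}\}$, or $w_i=0$ if $i$ is retired. Let $W_j$ be the total weight of the voters for object $j$, and let $W=\sum_jW_j$.
\item Let $f=\tau+\dfrac{(\kappa-W)_+^2}{m\kappa}$, \ $x_j=W_j+f$, \ $X=\sum_jx_j$, and $p_j=x_j/X$.
\item Draw $b$ from $p$, recommend it, and receive $\ell=\ell_t(b)$.
\item Independently draw $Z\sim\Exp(p_b+\eta)$, $Y\sim\Exp(x_b)$, and $\xi\in\{-1,1\}$ with mean $\dfrac{\kappa-W}{2(\kappa+W)}$.
\item Add $\eta(\ell+6\xi)$ to $\theta$. For each voter $i$ who voted for $b$, add $\ell Z$ to $\hat d_i$ and deduct $w_i\min\{1,\tau Y\}^2$ from the credit of $i$.
\end{enumerate}
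\end{minipage}}
\medskip

The updates never use $p$ or $W$ directly. If they did, removing one voter would alter the state of all the others. They use three random stand-ins instead. The variable $Z$ replaces the importance weight $1/p_b$. The variable $Y$ measures how small a crowd the voters for $b$ were hiding in. The coin $\xi$ replaces normalization by steering $W$ toward $\kappa$. The padding $f$ ensures that
\begin{equation}\label{eq:X}
x_j\ge\tau,\qquad \tfrac34\kappa\le X\le\max\{W,\kappa\}+m\tau.
\end{equation}

\paragraph{Regret analysis of \alg.} We state the main inequality in a form that also covers Section~\ref{sec:pure}. Let $K$ be the set of voters who are retired at the end.

\begin{lemma}\label{lem:regret}
Run \alg{} with any $0<\tau\le\kappa/m$ and any rule for permanently retiring voters. Allow $Z$ to be the average of any fixed number of independent $\Exp(p_b+\eta)$ variables. Let $Q$ be a set of $\kappa$ voters, which may depend on the whole execution. Then
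\[
\E L\le\E\Big[\frac1\kappa\sum_{i\in Q}d_i+\frac{7T}\kappa|Q\cap K|\Big]+218\sqrt{mT\Lambda}+\frac{mT\tau}\kappa.
\]
\end{lemma}
\begin{proof}
By direct calculation and Jensen's inequality,
\begin{equation}\label{eq:Z}
\E[Z\mid b]=\frac1{p_b+\eta},\qquad\E[Z^2\mid b]\le\frac2{p_b^2},\qquad\E[e^{\eta Z}\mid b]\le1+\frac\eta{p_b}.
\end{equation}
We use the potential
\[
\Psi=\sum_{i\text{ not retired}}\phi(\theta-\eta\hat d_i)-\kappa\theta.
\]
Initially $\Psi\le\kappa\Lambda$, and retiring a voter only lowers it.

Fix a round, and condition on the past and on the adversary's choices for the round. Write $\bar\ell=\sum_jp_j\ell_t(j)$ and $G=(W-\kappa)^2/(W+\kappa)$. The argument of $\phi$ for voter $i$ changes by
\[
s_i=\eta(\ell+6\xi)-\eta\ell Z\,\1[v_{i,t}=b]\le7\eta\le1.
\]
Since $6(W-\kappa)\E\xi=-3G$, Lemma~\ref{lem:phi} gives
\[
\E\,\Delta\Psi\le\eta(W-\kappa)\bar\ell-3\eta G-\eta\sum_jW_j\ell_t(j)\frac{p_j}{p_j+\eta}+\E\sum_iw_is_i^2.
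\]
Using $W_j/p_j\le X$ and~\eqref{eq:Z}, we bound the terms as follows:
\begin{align*}
W\bar\ell\le X\bar\ell&\le\sum_jW_j\ell_t(j)+mf\le\sum_jW_j\ell_t(j)+m\tau+2G,\\
\sum_jW_j\ell_t(j)\frac{p_j}{p_j+\eta}&\ge\sum_jW_j\ell_t(j)-\eta mX,\\
\E\sum_iw_is_i^2&\le98\eta^2W+4\eta^2mX.
\end{align*}
We have $W\le G+3\kappa$, so $X\le G+4\kappa$ by~\eqref{eq:X}. Also $5m+98\le54m$ and $54m\eta\le1$. Hence
\begin{align}
\E\,\Delta\Psi&\le-\eta\kappa\bar\ell+\eta m\tau-\eta G+54m\eta^2(G+4\kappa)\notag\\
&\le-\eta\kappa\bar\ell+\eta m\tau+216m\eta^2\kappa.\label{eq:drift}
\end{align}

At the end, $\theta\le7\eta T$. Keeping only the voters of $Q$ in $\Psi$ and using $\phi(u)\ge u$, we get
\[
\Psi\ge-\eta\sum_{i\in Q}\hat d_i-7\eta T|Q\cap K|.
\]
Summing~\eqref{eq:drift} over the rounds and dividing by $\eta\kappa$ now gives
\[
\E L\le\E\Big[\frac1\kappa\sum_{i\in Q}\hat d_i+\frac{7T}\kappa|Q\cap K|\Big]+\frac\Lambda\eta+216m\eta T+\frac{mT\tau}\kappa.
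\]

It remains to replace $\hat d_i$ by $d_i$. By~\eqref{eq:Z}, $\E e^{\eta Z\1[b=j]}\le1+\eta\le e^\eta$ for every object $j$. Multiplying over the rounds shows that $\E e^{\eta(\hat d_i-d_i)}\le1$ for every voter. Two applications of Jensen's inequality give
\[
\E\Big[\frac\eta\kappa\sum_{i\in Q}(\hat d_i-d_i)\Big]\le\ln\E\Big[\frac1\kappa\sum_{i\in\mathcal U}e^{\eta(\hat d_i-d_i)}\Big]\le\Lambda.
\]
The lemma follows because $\Lambda/\eta=m\eta T=\sqrt{mT\Lambda}$.
\end{proof}

Next we show that few voters retire. The total charge of a round is governed by the same sum $\sum_jW_j/p_j$ that bounds the variance above.

\begin{lemma}\label{lem:retire}
In \alg, $\E|K|\le3a^2(P^*)^2/\kappa$ and $\Pr[|K|>\kappa]\le22\tau/\kappa$.
\end{lemma}
\begin{proof}
Let $H_t$ be the total credit deducted in round $t$, so that $k|K|\le\sum_tH_t$. We have $H_t\le\tau^2(x_bY)^2/x_b$, where $x_bY\sim\Exp(1)$ is independent of $b$. Conditionally on the past, \eqref{eq:X} gives
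\[
\E H_t\le2\tau^2\sum_j\frac{p_j}{x_j}\le\frac{3m\tau^2}\kappa,\qquad
\E H_t^2\le24\tau^4\sum_j\frac{p_j}{x_j^2}\le\frac{32m\tau^3}\kappa.
\]
Thus $\E|K|\le\nu$, where $\nu=3mT\tau^2/(k\kappa)=3a^2(P^*)^2/\kappa$.

For large $C$ we have $\nu\le\kappa/2$. If $|K|>\kappa$, then $\sum_tH_t$ exceeds the sum of its conditional means by more than $k\kappa/2$. By Chebyshev's inequality for this martingale, that has probability at most
\[
\frac{128\,mT\tau^3}{k^2\kappa^3}=\frac{128\,\nu\tau}{3k\kappa^2}\le\frac{22\tau}\kappa.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the regret bounds in Theorem~\ref{thm:upper}]
For the radius regret, let $Q$ consist of $\kappa$ peers, chosen outside $K$ whenever $|K|\le\kappa$. This is possible because $P\ge2\kappa$. Lemmas~\ref{lem:regret} and~\ref{lem:retire} give
\[
\E[L-R]\le218\sqrt{mT\Lambda}+(m+154)T\tau/\kappa.
\]
For the mean regret, let $Q$ be the $\kappa$ closest voters, whose mean distance is at most $\bar R$. Retirements contribute at most $7T\,\E|K|/\kappa=O(T(P^*/P)^2)$. Finally, $mTk/(\epsilon P)$ is the geometric mean of $mk$ and $T(P^*/P)^2$, and so is at most their sum.
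\end{proof}

\paragraph{Privacy analysis of \alg.} We prove privacy even if $(b,Z,Y,\xi)$ is published in every round. We may assume that the adversary is deterministic. The published history then determines all votes, all feedback, $\theta$, and each voter's estimate and credit. It determines them in the same way in both executions of Definition~\ref{def:dp}. It also defines a state for $i^*$ in the execution from which $i^*$ is withheld.

Fix a history, and let $w\le1$ and $v$ be the weight and vote of $i^*$ in the next round $t$. In this round, the two executions differ only in whether $W_v$ includes $w$. Take them in either order, and mark the quantities of the second with primes. Let $\mathcal E_t$ be the log-ratio of the conditional densities of $(b,Z,Y,\xi)$, so that $\mathcal E=\sum_t\mathcal E_t$. Let
\[
\chi_t=w\,\1[b=v]\min\{1,\tau Y\}^2
\]
be the charge to $i^*$. The next lemma says that this charge pays for the leakage.

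\begin{lemma}\label{lem:round}
Let $\alpha=6k/\epsilon$. There is an absolute constant $A$ such that, for $a=6\sqrt{6A}$, in the first execution and conditionally on any history,
\[
\E\,e^{(\alpha\mathcal E_t-\chi_t)/2}\le e^{A\alpha^2/(2\kappa^2)}.
\]
\end{lemma}
\begin{proof}
The variables $E_1=(p_b+\eta)Z$ and $E_2=x_bY$ are $\Exp(1)$, and independent of each other and of $b$. Let $S=2+E_1+E_2$ and $A=432\,\E[S^2e^{S/2}]<\infty$. Then $\tau=\sqrt{6A}\,\alpha\ge24\alpha$.

We first compare the parameters of the two executions. As functions of $W$, the quantities $f$, $\sqrt f$ and $X$ are Lipschitz with constants $2/m$, $(m\kappa)^{-1/2}$ and $1$. So $\Delta=|f-f'|$ is at most $1$. This gives $f'\le2f$, and then
\[
\Delta^2\le\frac{(\sqrt f+\sqrt{f'})^2}{m\kappa}\le\frac{6f}{m\kappa}.
\]
Moreover, $|x_j-x_j'|\le w\1[j=v]+\Delta\le x_j/2$ and $|\ln(X/X')|\le2/\kappa$. Each value of $\xi$ has probability at least $\frac14$, and that probability changes by at most $1/(2\kappa)$. Define
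\[
\rho_j=\frac{2(w\1[j=v]+\Delta)}{x_j}+\frac2\kappa\le\frac6\tau.
\]
The logarithms of $x_j$, of $p_j$, of $p_j+\eta$ and of the probabilities for $\xi$ each differ by at most $\rho_j$ between the executions. Since $x_j\ge f$ and $X\ge\frac34\kappa$,
\begin{equation}\label{eq:rho}
\E\rho_b^2\le12\Big(\frac{w^2}{x_vX}+\sum_j\frac{\Delta^2}{x_jX}+\frac1{\kappa^2}\Big)\le108\Big(\frac w{x_vX}+\frac1{\kappa^2}\Big).
\end{equation}

If $|\ln(q/q')|\le\rho\le1$, then the log-ratio of the $\Exp(q)$ and $\Exp(q')$ densities at $z$ is at most $\rho(1+2qz)$ in absolute value. Adding the contributions of $b$, $Z$, $Y$ and $\xi$ gives $|\mathcal E_t|\le2\rho_bS$. In particular, $\alpha|\mathcal E_t|\le S/2$.

Both densities are positive, so $\E e^{-\mathcal E_t}=1$. For $\alpha\ge1$, Taylor's theorem gives $e^{\alpha s}+\alpha(e^{-s}-1)\le1+\alpha^2s^2e^{\alpha|s|}$. Put $s=\mathcal E_t$, take expectations and use~\eqref{eq:rho}:
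\begin{equation}\label{eq:mgf}
\E e^{\alpha\mathcal E_t}\le1+4\alpha^2\,\E[\rho_b^2]\,\E[S^2e^{S/2}]\le\exp\Big(\frac{A\alpha^2w}{x_vX}+\frac{A\alpha^2}{\kappa^2}\Big).
\end{equation}

We now bound the charge from below. With probability $p_v/e$ we have $b=v$ and $Y\ge1/x_v$. In that case $\chi_t\ge w\tau^2/x_v^2$, because $\tau\le x_v$. Hence $\E\chi_t\ge w\tau^2/(3x_vX)$. Since $0\le\chi_t\le1$,
\begin{equation}\label{eq:charge}
\E e^{-\chi_t}\le1-\frac{\E\chi_t}2\le\exp\Big(-\frac{w\tau^2}{6x_vX}\Big)=\exp\Big(-\frac{A\alpha^2w}{x_vX}\Big).
\end{equation}
The lemma follows from~\eqref{eq:mgf}, \eqref{eq:charge} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of privacy in Theorem~\ref{thm:upper}]
Iterating Lemma~\ref{lem:round} gives
\[
\E\exp\Big(\frac12\Big(\alpha\mathcal E-\sum_t\chi_t\Big)\Big)\le\exp\Big(\frac{18ATk^2}{\epsilon^2\kappa^2}\Big)\le e^k,
\]
provided that $C$ is large enough. Each charge is at most $1$, and a retired voter is not charged. So $\sum_t\chi_t\le k+1\le2k$ on every history. Since $\alpha\epsilon=6k$, Markov's inequality gives $\Pr[\mathcal E>\epsilon]\le e^k e^{-2k}=\delta$.
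\end{proof}

\section{The Setting where $\delta=0$}\label{sec:pure}
\subsection{Lower Bound}
We prove the first half of Theorem~\ref{thm:pure} by a standard packing argument. In each round, let the client like a single uniformly random object, and let all $P$ voters vote for it. Then $R=0$, so radius regret at most $T/8$ implies $\Pr[L\le T/4]\ge\frac12$.

If all voters are withheld, the number of liked recommendations is binomial with parameters $T$ and $1/m$. Chernoff's bound gives $\Pr'[L\le T/4]\le e^{-\beta T}$, where
\[
\beta=\frac34\ln\frac{3m}4+\frac14\ln\frac m{4(m-1)}.
\]
Here $\beta>0.13$ and $\beta=\Omega(\log m)$. By~\eqref{eq:group}, $\epsilon P\ge\beta T-\ln2=\Omega(T\log m)$.

\subsection{Algorithm}
For pure privacy, the charge must cover the leakage on every outcome. We arrange this by concentrating $Z$ and hiding its tails. Keep $\kappa$, $\Lambda$ and $\eta$, and assume again that $\eta\le1/(54m)$. Then $\eta T\ge54\Lambda$ and $m\le T$. The algorithm \alg$_0$ differs from \alg{} as follows.
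\begin{itemize}
\item It uses $\tau=\eta\kappa$, and it does not draw $Y$.
\item The variable $Z$ is the average of $r=\lceil12\ln T\rceil$ independent $\Exp(p_b+\eta)$ variables.
\item With probability $T^{-2}$ in each round, the pair $(b,Z)$ is instead drawn from the fixed density $1/(m(1+z)^2)$ on $\{1,\dots,m\}\times(0,\infty)$.
\item The initial credit is $2T$. In each round, every voter $i$ who is not retired pays $\frac12\min\{Z,1/\eta\}\,(\1[v_{i,t}=b]+1/m)$.
\end{itemize}

\paragraph{Regret analysis of \alg$_0$.} The fixed density is ever used with probability at most $1/T$. Omitting that step changes the mean regret by at most $2$, so we omit it here, and Lemma~\ref{lem:regret} applies.

By~\eqref{eq:Z}, we have $\E e^{\eta Z\1[b=j]}\le e^\eta$ and $\E e^{\eta Z/m}\le(1+m\eta)^{1/m}\le e^\eta$. By convexity, a voter's charge $\chi$ in any round satisfies $\E e^{\eta\chi}\le e^\eta$, conditionally on the past. Each voter therefore retires with probability at most $e^{\eta T}e^{-2\eta T}$. It follows that
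\[
\frac T\kappa\,\E|K|\le Te^{\Lambda-\eta T}\le Te^{-\eta T/2}\le\frac1\eta\le\sqrt{mT}.
\]
Also $mT\tau/\kappa=\sqrt{mT\Lambda}$. Taking $Q$ to be the $\kappa$ closest voters in Lemma~\ref{lem:regret} gives mean regret $O(\sqrt{mT\Lambda})$.

\paragraph{Privacy analysis of \alg$_0$.} We publish $(b,Z,\xi)$ and compare the two executions as before. Let $\chi_t$ be the new charge to $i^*$.

\begin{lemma}\label{lem:pure}
If $i^*$ is retired at the start of round $t$, then $\mathcal E_t=0$. Otherwise, $|\mathcal E_t|=O(r(1+\chi_t)/\kappa)$ on every outcome.
\end{lemma}
\begin{proof}
The first claim holds because a retired voter has weight $0$. For the second, the coin $\xi$ contributes at most $2/\kappa$, as in Lemma~\ref{lem:round}.

Fix an outcome $(b,z)$. Let the weight of $i^*$ vary over $[0,1]$, and write $\partial$ for the derivative with respect to it. With $q=p_b+\eta$ and $y=qz$, the density of $(b,z)$ is
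\[
F=(1-T^{-2})H+\frac{T^{-2}}{m(1+z)^2},\qquad H=p_b\,\frac{(rq)^rz^{r-1}e^{-rqz}}{(r-1)!}.
\]
It suffices to show that $|\partial\ln F|=O(r(1+\chi_t)/\kappa)$ throughout $[0,1]$.

Let $I=\1[b=v]+1/m$. We have $|\partial x_b|\le2I$ and $|\partial X|\le1$. By~\eqref{eq:X}, $q=x_b/X+\tau/\kappa\le3x_b/\kappa$. Hence
\[
|\partial\ln q|\le|\partial\ln p_b|\le\rho:=\frac{6I/q+2}\kappa.
\]
Since $\partial\ln H=\partial\ln p_b+r(1-y)\,\partial\ln q$, we get $|\partial\ln H|\le r\rho(2+y)$. There are two cases.
\begin{itemize}
\item \emph{Case 1:} $\frac18\le y\le4$. Then $1/q\le8\min\{z,1/\eta\}$, so $I/q\le16\chi_t$. Therefore
\[
|\partial\ln F|\le|\partial\ln H|\le6r(96\chi_t+2)/\kappa.
\]
\item \emph{Case 2:} $y\notin[\frac18,4]$. Then $ye^{1-y}\le1/e$. Using $r^r/(r-1)!\le re^r$ and $p_bq\le2$, we get
\[
H\le2r(ye^{1-y})^{r-1}e^{1-y}\le2re^{2-r-y}.
\]
As $1/q\le1/\eta\le T/54$, we have $\rho\le T/\kappa$ and $z\le yT$. The latter gives $F\ge T^{-5}(1+y)^{-2}$. Therefore
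\[
|\partial\ln F|\le\frac HF\,|\partial\ln H|\le\frac{2e^2}\kappa\cdot r^2e^{-r}T^6\cdot(2+y)^3e^{-y}=O(1/\kappa),
\]
because $T^6\le e^{r/2}$.\qedhere
\end{itemize}
\end{proof}

On every history, the charges to $i^*$ total at most $2T+1/\eta\le3T$. Lemma~\ref{lem:pure} then gives $|\mathcal E|=O(rT/\kappa)=O(T\ln T/P)$, which is at most $\epsilon$ when $C$ is large enough. This completes the proof of Theorem~\ref{thm:pure}.

\end{document}
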